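# CHARACTERIZATION OF CONVEXITY ALONG FAMILIES OF GEODESICS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth family of globally minimizing geodesics, of codimension $q$, is considered on a complete finite dimensional Riemannian manifold. Monotonicity of the Clarke–Rockafellar subdifferential along the family is shown to imply convexity along the family for all lower semicontinuous functions exactly when $q=0$, and for all continuous functions exactly when $q\le 1$. Applications to rank-one convexity and to Carnot groups are given. Finally, a continuous function on a Hadamard manifold of dimension at least three is proved to be convex if monotonicity fails only along a set of geodesics of finite two-dimensional Hausdorff measure, while $\sigma$-finite measure is not enough.

*Key words and phrases.* Riemannian manifolds, Subdifferential, Monotonicity, Directional convexity, Carnot groups.

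*Mathematics Subject Classification:* 49J52, 58C05, 47H05, 53C17.

## 1. INTRODUCTION

The subject of this paper is the extent to which the subdifferential test for convexity survives when it is applied along only some of the geodesics. A lower semicontinuous function is convex if and only if its subdifferential is monotone. This is due to Poliquin [12] in $\mathbb R^n$ and to Correa, Jofré and Thibault [5] in reflexive Banach spaces. Hosseini [11] proved it on Hadamard manifolds, after extending to them the approximate mean value theorem of Zagrodny [15].

Both convexity and monotonicity are conditions on one geodesic at a time, and several important notions of convexity involve only a subfamily of geodesics. Examples are separate and rank-one convexity [6], and horizontal convexity on Carnot groups [7]; for horizontal monotonicity see [2]. For locally Lipschitz functions, Lebourg's mean value theorem makes the test valid along each single geodesic. Without the Lipschitz condition, the approximate mean value theorem gives subgradients only *near* a geodesic. Two points found in this way need not lie on a common member of the family.

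We determine, for every smooth family of globally minimizing geodesics (Definition 1.2), whether the test is valid. The answer depends only on the codimension $q$ of the family. For lower semicontinuous functions, the theorem of [11] extends to no family with $q\geq1$. For continuous functions, it extends to every family with $q=1$ and to none with $q\geq2$. In the last case no modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$ restores it. We also find how large a set of geodesics can be left out of the original test for continuous functions on Hadamard manifolds of dimension at least three.

The main difficulty is the positive result for $q=1$. The domain of the subdifferential may lie in countably many curves, and in dimension at least three almost every member of the family then misses it. We know of no earlier result of this kind for non-Lipschitz functions and $q\geq1$.

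Several of our tools have predecessors. Rifford [13] proved that the limiting subdifferential of a continuous function of one variable is nonempty almost everywhere, and expected this to fail in higher dimensions. The curves in Lemma 2.3 are the descent curves of De Giorgi's scheme; see Drusvyatskiy, Ioffe and Lewis [8]. Obtaining multipliers from a marginal function for almost every value of a constraint is an idea of Clarke [3]. Lemma 2.10 uses the usual distance formula for the eikonal equation, and the case $q=0$ adapts the known mean value argument.

Throughout, $M$ is a connected complete smooth Riemannian manifold of finite dimension $n\geq2$. We write $p:SM\to M$ for its unit tangent bundle and $\gamma_v$ for the geodesic with $\gamma_v'(0)=v$. Vectors and covectors are identified. Lower semicontinuous functions may take the value $+\infty$, and continuous functions are real-valued.

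As in [11], $\partial_Pf$, $\partial_Ff$ and $\partial f$ are the proximal, Fréchet and Clarke–Rockafellar subdifferentials. The limiting subdifferential $\partial_Lf(x)$ consists of the limits of $\xi_i\in\partial_Ff(x_i)$ with $x_i\to x$ and $f(x_i)\to f(x)$. Fréchet and limiting subgradients transform as covectors under $C^1$ changes of coordinates, and proximal ones under smooth changes. For the following facts see [14, Chapters 8 and 10] and [4, Section 3.2].

**Theorem 1.1.** *Let $f$ be lower semicontinuous on an open subset of a Euclidean space.*

*(a) A vector $\xi$ belongs to $\partial f(x)$ if and only if $(\xi,-1)$ lies in the closed convex hull of the limiting normal cone to the epigraph at $(x,f(x))$. One has $\partial_Pf\subset\partial_Ff\subset\partial_Lf\subset\partial f$ and $\operatorname{dom}\partial f=\operatorname{dom}\partial_Lf$.*

*(b) Adding a locally Lipschitz function to $f$ does not change $\operatorname{dom}\partial f$.*

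*(c) Suppose that $[a,b]$ lies in the open set, $f(a)<\infty$ and $r<f(b)-f(a)$. Then there are points $z$ arbitrarily near $[a,b]$ and $\zeta\in\partial_Pf(z)$ with $\langle\zeta,b-a\rangle>r$.*

A *line* is a unit speed geodesic $\mathbb R\to M$ which minimizes length between any two of its points. On a Hadamard manifold every complete unit speed geodesic is a line.

**Definition 1.2.** *A smooth family of lines is a nonempty embedded submanifold $N\subset SM$, invariant under the geodesic flow and under $v\mapsto-v$, such that $p|_N$ is a submersion and $\gamma_v$ is a line for every $v\in N$. Its codimension $q$ is the codimension of $N$ in $SM$.*

For such a family put $N_x=N\cap T_xM$ and
$$C_x=\{\gamma_v(t):v\in N_x,\ t>0\},\qquad \Sigma=\{(x,y):y\in C_x\}.$$
Lines have no cut points, and $(x,u)\mapsto(x,\exp_xu)$ is a diffeomorphism on the open set of vectors lying before the cut locus. Hence $\Sigma\subset M\times M$ and the nonempty cones $C_x\subset M$ are embedded submanifolds of codimension $q$. The set $\Sigma$ is symmetric, it misses the diagonal, and both of its projections to $M$ are submersions.

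**Definition 1.3.** *A set-valued vector field $A$ is monotone along a line $\gamma$ if*
$$\langle\xi,\gamma'(s)\rangle\le\langle\eta,\gamma'(t)\rangle\qquad\text{for all } s<t,\ \xi\in A(\gamma(s)),\ \eta\in A(\gamma(t)).$$
*It is monotone along $N$ if this holds for every $\gamma_v$ with $v\in N$. A function $f$ is convex along $N$ if $f\circ\gamma_v$ is convex for every $v\in N$.*

The setting of [11] is $N=SM$ on a Hadamard manifold. For real-valued $f$ we write
$$\sigma(v;s,t)=\frac{f(\gamma_v(t))-f(\gamma_v(s))}{t-s}.$$
A continuous $f$ is convex along $N$ if and only if
$$\sigma(v;s_1,t_1)\le\sigma(v;s_2,t_2)\tag{1.1}$$
for all $v\in N$ and $s_1<t_1<0<s_2<t_2$. For continuous functions, one direction of the test holds in every codimension.

**Lemma 1.4.** *If $f$ is continuous and convex along $N$, then $\partial f$ is monotone along $N$.*

*Proof.* Let $v\in N_x$, $t>0$ and $\beta\geq f(x)$. The curve $\tau\mapsto(\gamma_v(\tau),\beta+\tau\sigma(v;0,t))$, $0\le\tau\le t$, lies in the epigraph. So every Fréchet normal $(\xi,\lambda)$ at $(x,\beta)$ satisfies $\langle\xi,v\rangle+\lambda\sigma(v;0,t)\le0$. Since $p|_N$ is open and $\sigma$ is continuous, this passes to limiting normals, and then to their closed convex hull. Thus $\langle\xi,v\rangle\le\sigma(v;0,t)$ for $\xi\in\partial f(x)$. Reversing the line gives $\sigma(v;0,t)\le\langle\eta,\gamma_v'(t)\rangle$ for $\eta\in\partial f(\gamma_v(t))$. □

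## 2. MEAN VALUE INEQUALITY ON CONES AND CHARACTERIZATION OF CONVEXITY

In this section we first obtain a mean value inequality whose subgradients lie exactly on a cone of lines. We use it to treat families of codimension one, and then construct the examples which complete the classification. We begin with three lemmas on the domain of the subdifferential, the first of which is from [13].

**Lemma 2.1.** *If $m$ is continuous on an open interval, then $\partial_Lm\neq\emptyset$ almost everywhere.*

*Proof.* On the closure of the set of local minimizers we have $0\in\partial_Lm$. On a complementary interval, the minimum over every compact subinterval is attained at an endpoint. So $m$ is quasiconcave there, hence piecewise monotone and differentiable almost everywhere. □

**Lemma 2.2.** *Let $g$ be continuous on $P\times B$, where $P$ is a Euclidean open set and $B$ is a closed ball. Let $\varphi$ be smooth and $m(z)=\min_{y\in B}\,[g(z,y)-\varphi(y)]$. If $\lambda\in\partial_Lm(z)$ and all minimizers at $z$ are interior to $B$, then $(\lambda,\nabla\varphi(y))\in\partial_Lg(z,y)$ for one of these minimizers $y$.*

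*Proof.* Take $z_i\to z$ and $\lambda_i\in\partial_Fm(z_i)$ with $\lambda_i\to\lambda$. Along a subsequence, minimizers $y_i$ at $z_i$ converge to a minimizer $y$ at $z$, and so are eventually interior. We have $g(z',y')\geq m(z')+\varphi(y')$, with equality at $(z_i,y_i)$. Hence $(\lambda_i,\nabla\varphi(y_i))\in\partial_Fg(z_i,y_i)$, and we pass to the limit. □

**Lemma 2.3.** *Let $f$ be continuous on a nonempty open set $U\subset M$, and let $\pi:U\to\mathbb R^l$, $l\geq1$, be a smooth submersion. There is an embedded $C^1$ arc $\alpha$ in $\pi(U)$, with $\alpha'\ne0$, such that $\alpha(s)\in\pi(\operatorname{dom}\partial_Lf)$ for a set of $s$ of positive measure.*

*Proof.* Work on a relatively compact coordinate box on which $\pi(z,y)=z$, and put $m(z)=\min_{y\in B}[f(z,y)+\Lambda|y|^2]$. If $l=n$, take $m=f$. For large $\Lambda$ all minimizers are interior, so $\operatorname{dom}\partial_Lm\subset\pi(\operatorname{dom}\partial_Lf)$ by Lemma 2.2.

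The function $w=\operatorname{dist}(0,\partial_Lm(\cdot))$, with values in $[0,\infty]$, is lower semicontinuous. If $w\le1$ everywhere, any segment will do. Otherwise $w>1$ on a closed ball $B'=\bar B(z_0,2\rho)$. Let $A$ be the oscillation of $m$ on $B'$ and take $\tau>0$ with $2\tau A<\rho^2$. As long as $|z_i-z_0|<\rho$, let $z_{i+1}$ minimize $m(z)+|z-z_i|^2/(2\tau)$ on $B'$. The steps $d_i=|z_{i+1}-z_i|$ satisfy
$$d_i^2\le2\tau\,(m(z_i)-m(z_{i+1}))\le 2\tau A.$$
Thus $z_{i+1}$ is interior, and
$$1<w(z_{i+1})\le d_i/\tau,\qquad\sum_i d_i\,w(z_{i+1})\le2A.$$
The process therefore stops, and the polygon through the $z_i$ has length between $\rho$ and $2A$.

Parametrize these polygons on $[0,1]$ with constant speed. Along a sequence $\tau\to0$ they converge uniformly to a Lipschitz curve $c$ with $|c(1)-c(0)|\geq\rho$. The step functions which assign to each time the next vertex also converge to $c$. Fatou's lemma gives $\int_0^1w(c(s))\,ds\le2A/\rho$, so $c(s)\in\operatorname{dom}\partial_Lm$ for almost every $s$.

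By [9, 3.1.16], $c$ agrees with a $C^1$ curve $\alpha$ on a set of positive measure on which $\alpha'=c'\neq0$. Restrict $\alpha$ to a small interval around a density point of that set. □

**Definition 2.4.** *A smooth hypersurface $S$ is admissible for a continuous function $f$ at $y\in S$ if, for every $\zeta\in\partial_P(f|_S)(y)$, there are $y_i\in S$ with $y_i\to y$ and $\eta_i\in\partial_Lf(y_i)$ whose restrictions to $T_{y_i}S$ converge to $\zeta$.*

**Lemma 2.5.** *Let $g$ be continuous on an open set $\Omega\subset\mathbb R\times\mathbb R^{n-1}$. For almost every $s$, the slice $\Omega\cap(\{s\}\times\mathbb R^{n-1})$ is admissible for $g$ at each of its points.*

*Proof.* Consider all products $I\times B\subset\Omega$ of a closed interval and a closed ball with rational data, and all polynomials $\varphi$ with rational coefficients. Apply Lemma 2.1 to each function $s\mapsto\min_B[g(s,\cdot)-\varphi]$, and take $s$ outside the resulting countably many null sets.

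Let $\zeta\in\partial_P(g(s,\cdot))(y)$. There are such a product containing $(s,y)$ in its interior, and a quadratic polynomial $\varphi$ with $\nabla\varphi(y)=\zeta$, for which $y$ is the unique minimizer of $g(s,\cdot)-\varphi$ on $B$. Approximate $\varphi$ by rational quadratic polynomials $\varphi_i$. All the corresponding minimizers tend to $y$. Lemma 2.2 gives $y_i\to y$ and $(\lambda_i,\nabla\varphi_i(y_i))\in\partial_Lg(s,y_i)$, as required. □

The next lemma is the mean value inequality on a cone.

**Lemma 2.6.** *Let $f$ be continuous and $\xi\in\partial_Lf(x)$. Let $\Theta$ be an $(n-2)$-dimensional embedded submanifold of the unit sphere of $T_xM$, consisting of initial vectors of lines, and put $C=\{\gamma_u(\tau):u\in\Theta,\ \tau>0\}$. Suppose that $v\in\Theta$, $0<s<t$, and that $C$ is admissible at all of its points near $\gamma_v([s,t])$. If $\langle\xi,v\rangle>\sigma(v;s,t)$, then there are $u\in\Theta$ arbitrarily near $v$ such that $\partial_Lf$ is not monotone along $\gamma_u$.*

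*Proof.* Choose $r$ with $\sigma(v;s,t)<r<\langle\xi,v\rangle$. Apply Theorem 1.1(c) to $f|_C$ in the coordinates $(u,\tau)$, on the segment from $(v,t)$ to $(v,s)$. Arbitrarily near this segment we obtain a proximal subgradient of $f|_C$ whose $\tau$-component is less than $r$. By admissibility, there are $u\in\Theta$ arbitrarily near $v$, $\tau>0$ and $\eta\in\partial_Lf(\gamma_u(\tau))$ with
$$\langle\eta,\gamma_u'(\tau)\rangle<r<\langle\xi,u\rangle.\qquad\square$$

To use this lemma, we need a vertex $x$ which carries a subgradient and whose cone is admissible. Suppose that $q=1$. For $(x,y)\in\Sigma$ define the hyperplane
$$K(x,y)=T_xC_y=\{k\in T_xM:(k,0)\in T_{(x,y)}\Sigma\}.$$
In suitable coordinates $y=(y',y_n)$, the hypersurface $\Sigma$ is locally a graph $y_n=\psi(x,y')$, and then $K(x,y)=\ker d_x\psi(x,y')$. Thus moving the vertex in a direction outside $K(x,y)$ moves the cone transversally at $y$.

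**Lemma 2.7.** *Let $q=1$ and let $f$ be continuous. Let $\pi:U\to\mathbb R^l$ be a smooth submersion, and let $W$ be an open subset of $\Sigma\cap(U\times M)$ on which $\ker d\pi(x)\subset K(x,y)$. Let $\alpha$ be a $C^1$ curve in $\pi(U)$. Then for almost every $s$ the following holds: if*
$$(x,y)\in W,\qquad\pi(x)=\alpha(s),\qquad d\pi(x)k=\alpha'(s),\qquad k\notin K(x,y),$$
*then $C_x$ is admissible at all of its points near $y$.*

*Proof.* Cover $W$ by countably many graphs $y_n=\psi(x,y')$ contained in $W$, each defined over a product $U'\times V'$ such that $\pi|_{U'}$ has connected fibres. It suffices to treat one of them. The hypothesis gives $\psi(x,y')=\Psi(\pi(x),y')$ with $\Psi$ smooth. The map
$$\Phi(s,y')=\big(y',\Psi(\alpha(s),y')\big)$$
is a local $C^1$ diffeomorphism on the open set where $\partial_s[\Psi(\alpha(s),y')]\neq0$. In the situation of the lemma this derivative equals $d_x\psi(x,y')k$, which is nonzero. Moreover, $\Phi(s,\cdot)$ is a smooth local parametrization of $C_x$ for every $x\in U'$ with $\pi(x)=\alpha(s)$. Now apply Lemma 2.5 to $f\circ\Phi$. □

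We shall need transversality on both sides of the vertex. A *flow box* is an open subset of $N$ parametrized diffeomorphically by $(u,t)\mapsto\gamma_u'(t)$, where $u$ ranges over a local transversal $\mathcal U$ to the flow and $t$ over an open interval $I$. We call it *regular* if, for all $(u,t_0)\in\mathcal U\times I$ and all tangent vectors $k$ at $\gamma_u(t_0)$, the set
$$\{t\in I\setminus\{t_0\}:k\in K(\gamma_u(t_0),\gamma_u(t))\}$$
either equals $I\setminus\{t_0\}$ or has no accumulation point in $I$.

**Lemma 2.8.** *If $q=1$, every nonempty open subset of $N$ contains a regular flow box.*

*Proof.* Start with a flow box in the given set, lying over a chart of $M$, and identify $\mathcal U$ with an open subset of $\mathbb R^{2n-3}$. Put $\Gamma(u,t)=\gamma_u(t)$. Let $b(u,t)$ be the vector of all $n\times n$ minors of $D\Gamma(u,t)$, and let $B(u,t)$ be the span of the derivatives $\partial_t^jb(u,t)$, $j\geq0$.

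The dimension of $B$ is bounded and lower semicontinuous, so it is constant on a smaller box. There $B$ has smooth local frames whose $t$-derivatives lie in $B$. Consequently $B(u,t)$ does not depend on $t$. For any linear functional $\ell$, the function $t\mapsto\ell(b(u,t))$ therefore either vanishes identically or has only zeros of finite order.

Fix $(u,t_0)$ and $k$. Choose $e_0$ with $D\Gamma(u,t_0)e_0=k$, a basis $e_1,\dots,e_{n-2}$ of $\ker D\Gamma(u,t_0)$, and $e_{n-1}=\partial_t$. The hypersurface $\Sigma$ is locally parametrized by
$$(u,t_0,\tau)\mapsto(\Gamma(u,t_0),\Gamma(u,t_0+\tau)),\qquad\tau\neq0.$$
So, for $t\neq t_0$, the vectors $D\Gamma(u,t)e_i$ with $1\le i\le n-1$ are independent, and $k\in K(\gamma_u(t_0),\gamma_u(t))$ exactly when $D\Gamma(u,t)e_0$ lies in their span. This means that
$$\det\big(D\Gamma(u,t)e_0,\dots,D\Gamma(u,t)e_{n-1}\big)=0.$$
By the Cauchy–Binet formula, the determinant is $\ell(b(u,t))$ for a functional $\ell$ independent of $t$. □

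We can now treat families of codimension one.

**Theorem 2.9.** *Let $N$ be a smooth family of lines of codimension one, and let $f$ be continuous. If $\partial_Lf$ is monotone along $N$, then $f$ is convex along $N$.*

*Proof.* Let $\xi\in\partial_Lf(x)$ and $v\in N_x$, and suppose that $C_x$ is admissible near $\gamma_v([s,t])$. Lemma 2.6, applied to $-v$ and to $v$, gives
$$\sigma(v;s,t)\le\langle\xi,v\rangle\ \text{ if }s<t<0,\qquad\langle\xi,v\rangle\le\sigma(v;s,t)\ \text{ if }0<s<t.\tag{2.1}$$
Fix a regular flow box $\mathcal U\times I$. We establish three statements.

(i) For every $u\in\mathcal U$, the function $f\circ\gamma_u$ is convex on $I$.

(ii) If $v_0$ is in the box and $x_0=p(v_0)$, there is a hyperplane $H\subset T_{x_0}M$ with the following property. Every smooth curve $\alpha$ with $\alpha(0)=x_0$ and $\alpha'(0)\notin H$ satisfies $\alpha(s)\in\operatorname{dom}\partial_Lf$ for almost every small $s$.

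(iii) Inequality (1.1) holds at every vector of the box, for all $s_1<t_1<0<s_2<t_2$.

The theorem follows from (iii), Lemma 2.8 and the continuity of $f$.

(i) Suppose not. Then (1.1) fails at some $v_0=\gamma_u'(t_0)$, with $t_0+[s_1,t_2]\subset I$. Choose an open interval $J\supset[s_1,t_2]$ and an open neighbourhood $O$ of $v_0$ in $N$ such that (1.1) fails throughout $O$, and such that the translates of $O$ by times in $J$ stay in $\mathcal U\times I$. Put
$$W=\{(p(v),\gamma_v(t)):v\in O,\ t\in J\setminus\{0\}\},\qquad K(x)=\bigcap_{y:\,(x,y)\in W}K(x,y).$$
The set $W$ is open in $\Sigma$.

Choose $\bar x\in p(O)$ at which the codimension $l\geq1$ of $K(\bar x)$ is largest. Then choose $y_1,\dots,y_l$ with $(\bar x,y_i)\in W$ and $K(\bar x)=\bigcap_iK(\bar x,y_i)$. Write $\Sigma$ near $(\bar x,y_i)$ as the graph of a function $\psi_i$, and define
$$\pi(x)=\big(\psi_1(x,y_1'),\dots,\psi_l(x,y_l')\big).$$
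On a small neighbourhood $U$ of $\bar x$, this is a submersion with $\ker d\pi(x)\supset K(x)$. By the maximality of $l$, equality holds. Hence Lemma 2.7 applies to $\pi$ and $W\cap(U\times M)$.

Take the arc $\alpha$ of Lemma 2.3. Choose $s$ outside the null set of Lemma 2.7 such that $\alpha(s)=\pi(x)$ for some $x\in U$ which has a subgradient $\xi\in\partial_Lf(x)$. Choose $k$ with $d\pi(x)k=\alpha'(s)$. Since $\alpha'(s)\ne0$, we have $k\notin K(x)$. So there is $v\in O\cap N_x$ with $k\notin K(x,\gamma_v(t))$ for some $t\in J\setminus\{0\}$.

By regularity of the box, the same holds for all but finitely many $t\in[s_1,t_1]\cup[s_2,t_2]$. Thus (2.1) applies to every compact subinterval which avoids these finitely many points. Adding these inequalities and using the continuity of $f$, we get
$$\sigma(v;s_1,t_1)\le\langle\xi,v\rangle\le\sigma(v;s_2,t_2).$$
This contradicts $v\in O$.

(ii) By (i) and the local boundedness of $f$, there are a neighbourhood $O$ of $v_0$ in $N$ and constants $L,\delta>0$ such that
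$$|f(\gamma_v(t))-f(p(v))|\le L|t|\qquad\text{for }v\in O,\ |t|\le\delta.$$
The set $O\cap N_{x_0}$ is an $(n-2)$-dimensional submanifold of the unit sphere, so it contains $n-1$ independent vectors. Let $H$ be their span. Extend them to smooth local vector fields $X_i$ with values in $O$, and put $T_i^t(x)=\exp_x(tX_i(x))$.

If $\alpha'(0)\notin H$, then
$$(s,z)\mapsto T_{n-1}^{z_{n-1}}\circ\dots\circ T_1^{z_1}(\alpha(s))$$
defines coordinates near $x_0$. In them, $F(s,z):=f(s,z)+L\sum_i|z_i|$ satisfies $F(s,z)\geq f(s,0)=F(s,0)$. Therefore $\lambda\in\partial_L(f\circ\alpha)(s)$ implies $(\lambda,0)\in\partial_LF(s,0)$. Lemma 2.1 and Theorem 1.1(b) prove the claim.

(iii) Suppose that (1.1) fails at $v_0$. Bisect both intervals repeatedly, keeping a half of the first with the larger slope and a half of the second with the smaller slope. Inequality (1.1) continues to fail, and the intervals shrink to points $\tau_1<0<\tau_2$.

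Choose $k\in T_{x_0}M$ outside the three hyperplanes $H$, $K(x_0,\gamma_{v_0}(\tau_1))$ and $K(x_0,\gamma_{v_0}(\tau_2))$. Stop the bisection at a stage where $k\notin K(x_0,\gamma_{v_0}(t))$ for all $t$ in both intervals. Let $\alpha$ be a smooth curve with $\alpha'(0)=k$, and choose $v_s\in N_{\alpha(s)}$ with $v_s\to v_0$ as $s\to0$.

For almost every small $s$, the point $\alpha(s)$ has a limiting subgradient, by (ii). For almost every small $s$, the cone $C_{\alpha(s)}$ is also admissible near the images of both intervals under $\gamma_{v_s}$, by Lemma 2.7 with $\pi$ a chart. So (2.1) gives (1.1) at $v_s$. Letting $s\to0$ yields a contradiction. □

Our examples come from the next lemma. We state it for metric spaces because it will also be used on Carnot groups. The slope of $f$ is
$$|\nabla f|(y)=\limsup_{z\to y}\frac{(f(y)-f(z))^+}{d(y,z)}.$$
A *non-Lipschitz modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. An example is $t\log(e/t)$.

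**Lemma 2.10.** *Let $X$ be an unbounded proper geodesic space, $D\subset X$ a countable dense set, and $E\subset X$. Suppose that any distinct $a,b\in D$ are joined by a unit speed curve of length at most $2d(a,b)$ which lies in $E$ at almost every time. Then for every non-Lipschitz modulus $\omega$ there is $f:X\to\mathbb R$ such that:*

*(a) $|f(x)-f(y)|\le\omega(d(x,y))$ whenever $0<d(x,y)\le1$;*

*(b) $|\nabla f|(y_i)\to\infty$ whenever $y_i\to x\notin E$;*

*(c) $f$ tends to $-\infty$ at infinity.*

*Proof.* For $j\geq0$ let $P_j$ be a maximal $2^{-j}$-separated subset of $D$. Every point of $X$ is within $2^{-j}$ of $P_j$. The given curves joining points of $P_j\cup P_{j+1}$ at distance at most $3\cdot2^{-j}$ are said to have generation $j$. They form a locally finite family and have length at most $6\cdot2^{-j}$.

Choose integers $0\le J_1<J_2<\cdots$ such that $\omega(2^{-j-1})\geq(k+1)2^{-j}$ for $j>J_k$. Put $\kappa_j=1+\#\{k:J_k<j\}$. Then $\kappa_{j+1}\le\kappa_j+1$, and $\kappa_j2^{-j}\le C\omega(2^{-j-1})$ for a constant $C$.

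By inner regularity and local finiteness, there is a closed set $F_k\subset E$ such that every curve of generation at most $J_k$ spends at most the fraction $2^{-k}$ of its length outside $F_k$. The function
$$w=\sum_{k\geq1}\mathbf 1_{X\setminus F_k}$$
is lower semicontinuous and is infinite outside $E$. Its integral along a curve of generation $j$ is at most $6\kappa_j2^{-j}$.

Let $d_w(x,y)$ be the infimum of $\int_cw$ over rectifiable curves $c$ from $x$ to $y$. Suppose that $2^{-j-1}<d(x,y)\le2^{-j}$. For $i\geq j$ choose $x_i,y_i\in P_i$ within $2^{-i}$ of $x,y$, respectively. Joining $\dots,x_{j+1},x_j,y_j,y_{j+1},\dots$ in this order gives
$$d_w(x,y)\le18\sum_{i\geq j}\kappa_i2^{-i}\le72\,\kappa_j2^{-j}\le72\,C\,\omega(d(x,y)).$$

Fix $o\in E$ and put $g=d_w(o,\cdot)$. If $0<\rho<d(o,y)$ and $w\geq A$ on $\bar B(y,\rho)$, then every curve from $y$ to $o$ costs at least $A\rho$ before it reaches the sphere of radius $\rho$ about $y$. So the minimum of $g$ on that sphere is at most $g(y)-A\rho$. Hence $|\nabla g|(y)\geq w(y)$ for $y\neq o$, and $g$ satisfies (b).

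Finally, $g$ grows at most linearly, since $X$ is geodesic. The function $f=\varepsilon\,(g-\Lambda\,d(o,\cdot))$ has all three properties when $\Lambda$ is large and $\varepsilon>0$ is then chosen small. □

When $X=M$, every $\xi\in\partial_Ff(y)$ has $|\xi|\geq|\nabla f|(y)$. So (b) and Theorem 1.1(a) give $\operatorname{dom}\partial f\subset E$. By (c), $f$ is convex along no line.

**Theorem 2.11.** *Let $N$ be a smooth family of lines of codimension $q$, and consider the implication*
$$\partial f\text{ is monotone along }N\quad\Longrightarrow\quad f\text{ is convex along }N.\tag{2.2}$$

*(a) It holds for all lower semicontinuous $f:M\to(-\infty,+\infty]$ if and only if $q=0$.*

*(b) It holds for all continuous $f$ if and only if $q\le1$.*

*(c) It holds for all locally Lipschitz $f$, whatever $q$ is.*

*Moreover, let $q\geq2$ and let $\omega$ be a non-Lipschitz modulus. Then there is a function $f$, with modulus $\omega$ at distances at most $1$, which is convex along no line, although no line of $N$ contains two points of $\operatorname{dom}\partial f$.*

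*Proof.* Part (c) follows from Lebourg's theorem [4, Chapter 2], applied in polar coordinates about a point of the line: each $\sigma(v;s,t)$ equals $\langle\xi,\gamma_v'(\tau)\rangle$ for some $\tau\in(s,t)$ and $\xi\in\partial f(\gamma_v(\tau))$. For the rest we distinguish three cases.

*The case $q=0$.* Here $N$ is open. Suppose that a lower semicontinuous $f$ is not convex along a line of $N$. On that line there are $a,b\in\operatorname{dom}f$ and a point $z$ strictly between them such that, with $r=(f(b)-f(a))/d(a,b)$,
$$f(z)>f(a)+r\,d(a,z)=f(b)-r\,d(z,b).$$
Apply Theorem 1.1(c) from $a$ to $z$ in polar coordinates about $b$. We obtain $x$ arbitrarily near $[a,z]$ and $\xi\in\partial_Pf(x)$ with $\langle\xi,v\rangle>r$, where $v$ is the unit vector at $x$ pointing to $b$. If $x$ is near enough, then $v\in N$. Also, by lower semicontinuity, the open segment from $x$ to $b$ contains a point $z'$ with $f(z')>f(b)-r\,d(z',b)$.

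Now apply Theorem 1.1(c) from $b$ to $z'$ in polar coordinates about $x$. We obtain $u\in N_x$ arbitrarily near $v$, $t>0$ and $\eta\in\partial_Pf(\gamma_u(t))$ with $\langle\eta,\gamma_u'(t)\rangle<r<\langle\xi,u\rangle$. So even $\partial_Pf$ is not monotone along $N$.

*The case $q=1$.* Theorem 2.9 proves (2.2) for continuous $f$. For a lower semicontinuous counterexample, fix $(a,b)\in\Sigma$ and a local defining function $h$ of $\Sigma$. Its partial gradients $\nu_a,\nu_b$ at $(a,b)$ are nonzero, and they are orthogonal to the line through $a$ and $b$.

Let $B_a$ be the closed ball of radius $\varepsilon$ centred at $\exp_a(\varepsilon\nu_a/|\nu_a|)$, and define $B_b$ likewise. For small $\varepsilon$ these balls are disjoint and convex, and the squared distance to the centre has Hessian at least $1$ on each. Hence
$$\langle\nu_a,u\rangle\geq\frac{|\nu_a|\,|u|^2}{4\varepsilon}\qquad\text{for }u=\exp_a^{-1}x,\ x\in B_a,$$
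and similarly at $b$. By Taylor's formula, for small $\varepsilon$ we have $h>0$ on $B_a\times B_b$ except at $(a,b)$.

Let $f$ be $0$ on $B_a\cup B_b$ and $+\infty$ elsewhere. Its nonzero subgradients are outward normals of the balls. Monotonicity holds for two points of the same ball, by convexity. The only other pair in $\operatorname{dom}f$ on a line of $N$ is $\{a,b\}$, and for it both sides of the monotonicity inequality vanish. But $f$ is not convex along the line through $a$ and $b$.

*The case $q\geq2$.* Take a countable dense set $D\subset M$. Let $Y$ be the disjoint union of copies of $(0,1)$, one for each pair of distinct points $a,b\in D$. Let $c_0:Y\to M$ parametrize minimizing geodesics between these pairs. The smooth maps $c:Y\to M$ satisfying
$$d(c(t),c_0(t))<t(1-t),\qquad|c'(t)|<2d(a,b)$$
on each copy form a neighbourhood of $c_0$ in the Whitney topology.

By the multijet transversality theorem [10, Chapter II, Theorem 4.13], the maps $c$ for which $(s,t)\mapsto(c(s),c(t))$, $s\neq t$, is transversal to $\Sigma$ are dense. Choose one in this neighbourhood. Since $q\geq2$, only countably many pairs $(s,t)$ are mapped into $\Sigma$. Let $Z$ be the countable set of points $c(s),c(t)$ arising from them, and put $E=c(Y)\setminus Z$.

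No line of $N$ contains two points of $E$. A unit speed curve spends zero time in a countable set, so Lemma 2.10 applies to $E$ and gives the required function. □

## 3. APPLICATIONS AND EXAMPLES

We now apply Theorem 2.11 to some familiar families, and then return to the family of all geodesics of a Hadamard manifold. Below, we say that *the test is valid* if (2.2) holds for all continuous functions. By Lemma 1.4, it is then an equivalence.

**Example 3.1.** The lines parallel to the coordinate axes of $\mathbb R^n$ have $q=n-1$. So the test for separate convexity is valid in the plane and fails for $n\geq3$.

The rank-one lines in the space of $m\times l$ matrices, $m,l\geq2$, have $q=(m-1)(l-1)$. So the test for rank-one convexity is valid exactly for $2\times2$ matrices.

On the manifold of positive definite $m\times m$ matrices, $m\geq2$, with the metric of [11, Example 1.12], the geodesics with velocity of rank one have $q=m(m-1)/2$. The test along them is valid exactly for $m=2$.

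Next let $G$ be a Carnot group of dimension $n\ge2$, with Lie algebra $\mathfrak g$, first layer $V_1$ and Carnot–Carathéodory distance $d_c$. Extend the inner product of $V_1$ to a left invariant Riemannian metric for which the layers are orthogonal. The horizontal curves $t\mapsto x\exp(tv)$, for unit $v\in V_1$, are lines, because the projection of $G$ to $V_1$ is $1$-Lipschitz and is isometric on them. They form a smooth family with $q=n-\dim V_1$, and convexity along it is horizontal convexity.

The same classification holds for the intrinsic subdifferential of the group. Call $\xi\in V_1$ a *horizontal Fréchet subgradient* of $f$ at $x$ if
$$f(xy)\geq f(x)+\langle\xi,y_1\rangle-o(d_c(e,y)),$$
where $y_1$ is the first layer component of $\log y$. For continuous $f$, let $\partial_Hf(x)$ be the set of limits of such subgradients at points tending to $x$.

**Theorem 3.2.** *Monotonicity of $\partial_Hf$ along horizontal lines implies horizontal convexity for all continuous $f:G\to\mathbb R$ if and only if $\dim G-\dim V_1\le1$. Equivalently, $G$ is abelian or is the product of a Heisenberg group and some $\mathbb R^k$, $k\geq0$.*

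*Proof.* The Riemannian distance is at most $d_c$, and the higher layer components of $\log y$ are $O(d_c(e,y)^2)$ near $e$. So the horizontal part of every element of $\partial_Lf(x)$ lies in $\partial_Hf(x)$. Sufficiency now follows from Theorem 2.9 and the case $q=0$ in the proof of Theorem 2.11.

Suppose that $q\geq2$. We repeat the last construction with horizontal curves. Fix $a\neq b$. For a control $u\in L^2([0,1],V_1)$, let $c_u$ be the horizontal curve starting at $a$. After right translation to $\mathfrak g$, the differential of $u\mapsto c_u(t)$ is
$$h\mapsto\int_0^t\operatorname{Ad}_{c_u(\tau)}h(\tau)\,d\tau.\tag{3.1}$$
Call $u$ *regular* if the spaces $\operatorname{Ad}_{c_u(\tau)}V_1$, $0\le\tau\le1$, span $\mathfrak g$. This means that the endpoint map is a submersion at $u$.

The spaces $\operatorname{Ad}_gV_1$, for $g$ in any neighbourhood of $a$, span $\mathfrak g$. Indeed, by analyticity their span equals the span over all of $G$, which is an ideal containing $V_1$. A path which first visits suitable finitely many points near $a$ and then goes to $b$ therefore has a regular control, and can be chosen of length less than $2d_c(a,b)$. Approximate this control by a polynomial, and correct the endpoint along $n$ polynomial directions by the implicit function theorem. We obtain a polynomial control with the same properties.

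Let $\mathcal A$ be the Hilbert space of controls $u(t)=\sum u_jt^j$ with $\sum4^j|u_j|^2<\infty$. The regular $u\in\mathcal A$ with endpoint $b$ and length less than $2d_c(a,b)$ form a nonempty separable Hilbert manifold $\mathcal M$. For $u\in\mathcal M$, analyticity shows that the spaces $\operatorname{Ad}_{c_u(\tau)}V_1$ span $\mathfrak g$ over every subinterval. By (3.1) and the density of polynomials in $L^2$, the map $u\mapsto(c_u(s),c_u(t),c_u(1))$ on $\mathcal A$ is a submersion at such $u$, for all $0<s<t<1$. Hence $u\mapsto(c_u(s),c_u(t))$ is a submersion on $\mathcal M$.

Given finitely many smooth curves $c_i$, it follows that the smooth maps
$$(u,s,t)\mapsto(c_u(s),c_u(t))\quad(s\neq t),\qquad(u,s,t)\mapsto(c_u(s),c_i(t)),$$
with $u\in\mathcal M$ and $s,t\in(0,1)$, are transversal to $\Sigma$. For the latter maps we use that the second projection of $\Sigma$ is a submersion. By the parametric transversality theorem [1, Theorem 19.1], there is a fixed $u\in\mathcal M$ for which all the resulting maps of $(s,t)$ are transversal to $\Sigma$. Their preimages of $\Sigma$ are countable.

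Join all pairs of a countable dense set successively in this way. Remove the endpoints and the countably many points involved in these incidences. No horizontal line contains two points of the remaining set $E$. Apply Lemma 2.10 in $(G,d_c)$. Since $|y_1|\le d_c(e,y)$, the norm of a horizontal Fréchet subgradient is at least the $d_c$-slope, so $\operatorname{dom}\partial_Hf\subset E$. Thus $\partial_Hf$ is monotone along every horizontal line, while $f$ is convex along none. □

Finally, let $M$ be a Hadamard manifold and $o\in M$. Since $d(o,\cdot)^2$ is strongly convex, each orbit of the geodesic flow crosses the set of unit vectors orthogonal to its gradient exactly once, and transversally. So the oriented lines form a manifold $\mathcal G$ of dimension $2n-2$. Let $\mathcal H^2$ be the two-dimensional Hausdorff measure of any Riemannian metric on $\mathcal G$. Let $\mathcal V(f)\subset\mathcal G$ be the set of lines along which $\partial f$ is not monotone. Theorem 2.8 of [11] says that $f$ is convex exactly when $\mathcal V(f)=\emptyset$.

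**Theorem 3.3.** *Let $M$ be a Hadamard manifold of dimension $n\geq3$. A continuous function $f$ is convex if and only if $\mathcal H^2(\mathcal V(f))<\infty$. For every non-Lipschitz modulus $\omega$ there is a nonconvex $f$, with modulus $\omega$ at distances at most $1$, for which $\mathcal V(f)$ has $\sigma$-finite $\mathcal H^2$-measure.*

*Proof.* If $f$ is convex, then $\mathcal V(f)=\emptyset$. Otherwise (1.1) fails, for fixed times, on a nonempty open set $O\subset SM$. By Lemma 2.3 there is an embedded $C^1$ arc $\alpha$ in $p(O)$, with subgradients $\xi_s\in\partial_Lf(\alpha(s))$ for $s$ in a set $A$ of positive measure.

For $s\in A$, let $\Omega_s$ be the open set of unit vectors $v$ at $\alpha(s)$ such that $\langle\xi_s,v\rangle>\sigma(v;t,t')$ for some $0<t<t'$. It is nonempty, since for $v\in O$ at $\alpha(s)$ it contains $v$ or $-v$.

The unit vectors along $\alpha$ which are not tangent to $\alpha$ form a $C^1$ manifold $S$. The geodesic flow is nowhere tangent to $S$, so the map $S\to\mathcal G$ is an immersion. Cover $S$ by countably many cubes on which this map is bi-Lipschitz, with coordinates $(s,\theta_1,\dots,\theta_{n-1})$, where $\theta$ gives smooth coordinates on the spheres. One cube $Q$ meets $\Omega_s$ for a set of $s\in A$ of positive outer measure. Let $Q'\subset Q$ be the preimage of $\mathcal V(f)$.

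Fix such an $s$, and apply Lemma 2.5 in polar coordinates about $\alpha(s)$. For almost every value of $\theta_1$, the cone over the corresponding slice of $Q$ is admissible everywhere. By Lemma 2.6, $Q'$ is dense in the part of that slice which lies in $\Omega_s$. This part is nonempty for an interval of values of $\theta_1$, and it has dimension $n-2\geq1$.

Hence the projection $P(s,\theta)=(s,\theta_1)$ has infinite fibres in $Q'$ over a planar set of positive outer measure. Eilenberg's inequality [9, 2.10.25] gives
$$\infty=\int^*_{\mathbb R^2}\#\big(Q'\cap P^{-1}(z)\big)\,dz\le C\,\mathcal H^2(Q').$$
Therefore $\mathcal H^2(\mathcal V(f))=\infty$.

For the last assertion, apply Lemma 2.10 with $E$ the union of the lines through pairs of points of a countable dense set. Every line of $\mathcal V(f)$ passes through two distinct points of $E$. These lines are covered by countably many smooth images of open subsets of $\mathbb R^2$, and so form a set of $\sigma$-finite $\mathcal H^2$-measure. □
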